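# A Short Proof that Arc Consistent Supermodular Problems Are Solved Without Knowing the State Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a sum of constraints of any arity that are supermodular with respect to unknown total orders on the states, and whose maximizing tuples are generalized arc consistent. Werner proved that the maximum of the sum then equals the sum of the maxima, and that a maximizer can be found in polynomial time without the orders. The earlier order-free arguments make a trial restriction, propagate it, and undo it on failure. We give a self-contained proof without trials. At arc consistency, the lowest states form one solution and the highest states form another. The two differ in every undecided variable, so deleting any one state of such a variable spares a solution. A single loop of irrevocable deletions therefore finds a maximizer. For constraints given by tables, it runs in linear time.

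**Index Terms**—weighted constraint satisfaction, Gibbs energy, supermodularity, permuted problem, generalized arc consistency, max-sum diffusion

## 1 Introduction

We are concerned with maximizing a sum of functions of discrete variables, known as the weighted constraint satisfaction problem (WCSP). Maximizing each function separately gives an upper bound. The bound is attained when the separate maximizers can be glued into one assignment, and generalized arc consistency (GAC) is a local test for this.

Werner [1, Theorem 16] showed that the test suffices for supermodular functions of any arity, and that the gluing can be done in polynomial time even if the orders defining supermodularity are hidden. This is his exactness theorem for max-sum diffusion on permuted supermodular problems. We reprove it in full, with the following gains.

**One invariant:** The algorithm deletes states one by one, and the proof checks that a solution always remains. We need no consistency closure, no class of problems preserved by propagation, no satisfiability test and no undoing. The proof in §3 uses only the definitions.

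**Linear time:** No deletion is revoked, so for constraints given by tables the whole algorithm costs as much as one run of constraint propagation (§4.1). Black-box constraints with tractable max-marginals are also covered (§4.2).

### 1.1 Other Works

For known orders the argument is classical. The maximizers of a supermodular function form a lattice (Topkis [2]), and an arc consistent system of relations closed under minimum is solved by its lowest states (Jeavons and Cooper [3]). It was applied to binary WCSPs by Schlesinger and Flach [4], and to higher arities by Werner [1] and Cooper et al. [5], [6]. Our Proposition 1 is this argument, written out directly, and we claim no novelty for it. What we simplify is the passage to unknown orders.

D. Schlesinger [7] treated permuted binary problems by recovering the orders. The shortest order-free proofs known to us use *self-reduction*: fix a variable to a state, run a decision procedure, and on failure restore the problem and try another state. With arc consistency as the procedure, this is the look-ahead algorithm of Chen and Dalmau [8], see also [9, §3.2 and Proposition 15]. With linear programming, it appears in [10, §3.3]. These methods apply to wider classes of problems than ours. Their proofs must supply the inner procedure, show that it remains exact on the restricted problems, and then justify the search around it.

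Closest to ours is the proof in [1], from which we take the idea of deleting states rather than fixing them. It deletes a state, enforces GAC, and undoes the step if the result is empty. It notes that the relations are closed under both minimum and maximum, but uses only the lowest solution. Our contribution is to use the lowest and the highest solution *together*. This shows that a deletion from an undecided variable never fails, so the inner procedure and the search around it collapse into one loop. We have not found this step in the literature.

## 2 Notation and Problem Formulation

We follow the notation of [1]. Let $V$ be a finite set of **variables**, where $v\in V$ has a finite non-empty set $X_v$ of **states**. For $A\subseteq V$ let $X_A=\prod_{v\in A}X_v$, and let $x_A$ be the restriction of $x_V\in X_V$ to $A$. Let $E$ be a family of non-empty subsets of $V$. Each $A\in E$ carries a **constraint** $f_A\colon X_A\to\mathbb R\cup\{-\infty\}$, whose maximum we denote by $m_A$. Then

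$$\max_{x_V\in X_V}\sum_{A\in E}f_A(x_A)\;\le\;\sum_{A\in E}m_A. \tag{1}$$

The WCSP asks for a maximizer of the left-hand side.

A tuple $y\in X_A$ is **active** iff $f_A(y)=m_A$. We call $x_V$ a **solution** iff $x_A$ is active for every $A\in E$. A solution attains the right-hand side of (1). Hence it is a maximizer, and its existence makes (1) an equality.

Let each $X_v$ be totally ordered, and let $\wedge$ and $\vee$ be the componentwise minimum and maximum. A constraint is **supermodular** iff

$$f_A(y\wedge z)+f_A(y\vee z)\ge f_A(y)+f_A(z)\qquad\forall y,z\in X_A. \tag{2}$$

The orders are not part of the input. Except in §4.2, constraints are given by tables and the input size is

$$L=\sum_{v\in V}|X_v|+\sum_{A\in E}|A|\,|X_A|.$$

We count a comparison of two weights as one operation.

**Definition 1.** *A* **box** *is a product $D=\prod_{v\in V}D_v$ of non-empty sets $D_v\subseteq X_v$. A state $a\in D_v$ is* **supported** *in $D$ iff for every $A\in E$ containing $v$ there is an active tuple $y\in D_A=\prod_{u\in A}D_u$ with $y_v=a$. The box is* **supported** *iff all its states are.*

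The active tuples are **GAC** in the sense of [1] iff each variable $v$ has a unary constraint $f_v$ and, whenever $v\in A\in E$, the active tuples of $f_A$ project on $v$ exactly onto the active states of $f_v$. In that case the active states of the unary constraints form a supported box. This is all we use of GAC.

## 3 Supermodular Problems

The **corners** of a box $D$ are the two assignments $(\min D_v)_{v\in V}$ and $(\max D_v)_{v\in V}$.

**Proposition 1.** *If all constraints are supermodular, both corners of a supported box are solutions.*

*Proof:* Let $D$ be supported and $A\in E$. Among the active tuples in $D_A$, choose $y$ minimal in the componentwise order. Given $v\in A$, choose an active $z\in D_A$ with $z_v=\min D_v$.

The tuple $y\wedge z$ lies in $D_A$, because each of its components is a component of $y$ or of $z$. It is also active. This is trivial if $m_A=-\infty$. Otherwise, the two terms on the left of (2) are each at most $m_A$ and sum to at least $2m_A$, so both equal $m_A$.

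By minimality $y\wedge z=y$, hence $y_v=\min D_v$. As $v\in A$ was arbitrary, $y$ is the restriction of the lower corner to $A$. Thus the lower corner is a solution. Reversing all orders preserves (2) and gives the upper corner. □

Algorithm 1 makes no reference to the orders.

---

**Algorithm 1** (deleting states)

1. $D\leftarrow X_V$
2. **while** $D$ has more than one element **do**
   - (a) **if** some state is unsupported in $D$, delete one such state;
   - (b) **else** delete any one state from any $D_v$ with $|D_v|>1$.
3. **return** the only element of $D$

---

**Theorem 2.** *Let all constraints be supermodular with respect to some total orders on the states. Let the active tuples be GAC or, more generally, let a supported box exist. Then (1) holds with equality, and Algorithm 1 returns a maximizer in polynomial time, whatever choices it makes.*

*Proof:* We show that $D$ always contains a solution. Initially it does, by Proposition 1 applied to the assumed supported box.

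In case (a), the deleted state occurs in no solution in $D$, since the restrictions of such a solution would support it.

In case (b), $D$ is supported, so both its corners are solutions by Proposition 1. They differ at $v$ because $|D_v|>1$. Hence one of them survives the deletion.

After $\sum_v(|X_v|-1)$ deletions, $D$ has a single element, which must be a solution. It is a maximizer and makes (1) an equality. Each iteration needs one scan of the tables to find the supported states, so the time is polynomial. □

This completes the proof of [1, Theorem 16]. The next two examples show why the method is specific to deletion and to closure under both operations. In both, $V=\{1,2,3\}$ and the unary constraints are zero. A relation stands for the constraint equal to $0$ on it and $-\infty$ elsewhere.

**Example 1.** Fixing a state does need a trial. Let $X_v=\{0,1,2\}$ and impose

$$x_1=x_2,\qquad x_2=x_3,\qquad (x_1,x_3)\in\{(0,0),(0,1),(1,2),(2,2)\}.$$

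Each relation is a chain, so the constraints are supermodular, and the active tuples are GAC. The only solutions are $(0,0,0)$ and $(2,2,2)$. Fixing $x_1=1$ loses both, whereas any single deletion keeps at least one. □

**Example 2.** One corner is not enough for Algorithm 1. Let $X_v=\{0,1\}$ and impose

$$x_1=x_2,\qquad x_2=x_3,\qquad (x_1,x_3)\ne(1,1).$$

These relations are GAC and closed under minimum, but the last is not closed under maximum. The only solution is $(0,0,0)$, and case (b) may destroy it. □

## 4 Using the Algorithm

Nothing in this section is needed for Theorem 2.

### 4.1 Constraints Given by Tables

The support counters of Mohr and Masini [11] avoid rescanning the tables.

**Proposition 3.** *Under the assumptions of Theorem 2, Algorithm 1 can be implemented in $O(L)$ operations.*

*Proof:* Find the active tuples. For each state, list the active tuples that use it. For each $A\in E$, $v\in A$ and $a\in X_v$, keep the number of active $y\in D_A$ with $y_v=a$. Push a state on a stack whenever one of its counters is initially zero or drops to zero. Case (a) pops this stack, skipping states already deleted. Case (b) applies when the stack is exhausted.

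To delete a state, traverse its list. Mark each tuple not yet marked and decrement its $|A|$ counters. A tuple of $f_A$ is visited at most $|A|$ times and marked at most once, and each counter causes at most one push.

Store each $D_v$ as a doubly linked list. The sets only shrink, so a pointer passing once through $V$ finds the variables for case (b) and detects termination. The total work, including initialization, is $O(L)$. □

### 4.2 High-arity Constraints

The algorithm accesses a constraint only to test support. Suppose, as in [1, §6.3], that max-marginals of $f_A$ plus arbitrary real unary terms can be computed in polynomial time. Zero unary terms give $m_A$. If $m_A=-\infty$, every tuple is active. Otherwise, $a\in D_v$ occurs in an active tuple of $D_A$ iff

$$\max_{y\in X_A,\;y_v=a}\Big(f_A(y)-\big|\{u\in A\mid y_u\notin D_u\}\big|\Big)=m_A.$$

The left-hand side is such a max-marginal. Hence Theorem 2 holds for these black-box constraints too, with polynomially many calls.

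### 4.3 Reparameterizations

Max-sum diffusion with constraints coupled to single variables repeatedly adds a real function of one variable $v$ to some $f_A$ and subtracts it from $f_v$. This leaves the objective unchanged. It also preserves (2), because the two states $y_v\wedge z_v$ and $y_v\vee z_v$ are $y_v$ and $z_v$ in some order.

Suppose that such steps, applied to a permuted supermodular problem, have made the active tuples GAC. By Theorem 2, the bound of the reparameterized problem is then exact, and Algorithm 1 applied to that problem returns a maximizer of the original one. As in [1, §7], this statement is conditional on reaching GAC. We make no claim about the convergence of diffusion.

## 5 Conclusion

With supermodular constraints, a supported box contains two solutions that disagree wherever a choice remains. Without the orders we cannot name either of them, but we can discard any one state of an undecided variable without losing both. This is enough to find a maximizer, and it replaces the trial-and-undo part of the earlier proofs.
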